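\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Short Proof of $H_\infty$ Inverse Optimality for\\
PD Attitude Tracking on $SO(3)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aslam and Haydar showed that, under an explicit condition on its scalar
gains, a PD attitude controller on $SO(3)$ solves an inverse optimal
$H_\infty$ problem. A short, self-contained proof is given with the same
cost and the same gain condition. Its main step is to differentiate the
product of the attitude error matrix and a skew-symmetric momentum
matrix. The trace of this derivative supplies the state penalty, which is
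then nonnegative by the Cauchy--Schwarz inequality. Optimality holds from
every initial state. The $\mathcal L_2$ attenuation bound holds in its
original form for zero initial error, and with the usual initial storage
term in general.
\end{abstract}

\section{Introduction}

A PD law on the rotation group is among the simplest ways to make a rigid
body follow a reference attitude \cite{CSM}. Its sensitivity to
disturbance torques can be measured by an $\mathcal L_2$ gain, which is
the subject of nonlinear $H_\infty$ control \cite{vdS}. Early spacecraft
applications of this theory appear in \cite{Kang,DE}. The inverse optimal
version of the theory \cite{KL} starts from a storage function and
produces a cost for which a given feedback is optimal. It is applied to
quaternion feedback in \cite{Luo}, and to attitude observers in \cite{BT}.

For PD tracking with rotation matrices, inverse optimality is the main
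result of Aslam and Haydar \cite[Theorem~5]{AH}, and theirs is the only
earlier proof known to us. They derive a differential equation for the
attitude error vector and combine it with the gyroscopic torque. The
resulting term is bounded through the operator norm of
$\tr[R]I-R^\top$, which they evaluate by computer algebra. They then prove
a stability theorem for an auxiliary system, and pass it to a general
inverse optimality lemma of the type found in \cite{KL}. The same
differential equation and norm bound are standard tools in geometric
attitude control (see \cite{LLM,LCE}).

In this paper, we prove that theorem, under its original gain condition,
without any of these steps. We leave the error vector undifferentiated
and apply the product rule to $R_e\hat p$, where $R_e$ is the attitude
error and $p=J\omega_e$. One half of the gyroscopic commutator cancels the
kinematic term. The other half is a single matrix inner product, from
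which the Cauchy--Schwarz inequality removes the rotation. One point of
the statement needs care: the attenuation bound is printed in \cite{AH}
without an initial storage term, and in that form it presupposes zero
initial error. We include the term and treat all initial states.

Several ingredients are borrowed. The storage function, the penalty and
the controller are those of \cite{AH}. The commutator form of Euler's
equation is classical (see \cite{BCMR}), as is the completion of squares
that ends the proof \cite{vdS,KL}. A related Lyapunov function is bounded
in terms of the Frobenius distance in \cite{LCE}, and is differentiated by
trace calculations in \cite{TSB}. In those two papers the gyroscopic
torque is removed by feedback, whereas here it stays in the closed loop.

Section~\ref{sec:prelim} fixes the cost and the notation, and
Section~\ref{sec:problem} describes the error system. The entire proof of
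the theorem is in Section~\ref{sec:main}. After the conclusion, an
appendix recovers the stability properties stated in \cite{AH}, on which
the theorem no longer depends.

\section{Preliminaries}\label{sec:prelim}

\subsection{$H_\infty$ Inverse Optimal Control}

Take a system with state $x$, control $u$ and disturbance $d$, and fix
$x(0)$. Given functions $V,l$ of the state and scalars $r,\gamma>0$, put
\begin{equation}\label{eq:cost}
C(t):=4V(x(t))+\int_0^t\big[l(x)+r|u|^2-\gamma^2|d|^2\big]\,d\tau,
\qquad
J_a(u):=\sup_{d\in D}\ \lim_{t\to\infty}C(t),
\end{equation}
where $D$ consists of all locally bounded functions of the state. As in
\cite{AH}, a feedback \emph{solves the inverse optimal $H_\infty$ problem}
for this cost if $V$ and $l$ are nonnegative and the feedback minimizes
$J_a$.

The following conventions make \eqref{eq:cost} precise. Solutions are
maximal and locally absolutely continuous, with locally square integrable
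inputs. If they are not unique, the supremum runs over all of them. For a
solution with a finite lifetime, the limit is taken at the end of that
lifetime. A limit that fails to exist may be read as either the upper or
the lower limit, since the proof covers both. A control law is
\emph{admissible} if the closed loop has a solution for every smooth
$d\in D$. In particular, every continuous feedback is admissible, whether
or not it is stabilizing.

\subsection{Notation}

For $x\in\mathbb R^3$, let $|x|$ be the Euclidean norm and $\hat x$ the
skew-symmetric matrix with $\hat xy=x\times y$. On $3\times3$ matrices we
use
\[
\langle A,B\rangle:=\tfrac12\tr[A^\top B],\qquad
\|A\|:=\langle A,A\rangle^{1/2}.
\]
Then $\|RA\|=\|A\|$ for $R\in SO(3)$. Also
$\langle A,\hat x\rangle=-\frac12\tr[A\hat x]$, which vanishes for
symmetric $A$. The vector triple product formula reads
\begin{equation}\label{eq:triple}
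\hat x\hat y=yx^\top-(x\cdot y)I .
\end{equation}
Its trace and its skew-symmetric part give
\begin{equation}\label{eq:hat}
\langle\hat x,\hat y\rangle=x\cdot y,\qquad
\hat x\hat y-\hat y\hat x=\widehat{x\times y}.
\end{equation}

\section{Problem Formulation}\label{sec:problem}

Let the inertia matrix $J$ be symmetric and positive definite, with
largest eigenvalue $\lambda$. The body and the reference satisfy
\[
\dot R=R\hat\omega,\qquad J\dot\omega=(J\omega)\times\omega+u+d,\qquad
\dot R_d=R_d\hat\omega_d .
\]
In terms of $R_e:=R_d^\top R$, $\omega_e:=\omega-R_e^\top\omega_d$ and
$p:=J\omega_e$, these equations become the error system of \cite{AH}:
\begin{equation}\label{eq:sys}
\dot R_e=R_e\hat\omega_e,\qquad \dot p=p\times\omega_e+u+d_e .
\end{equation}
Here the extended disturbance
$d_e:=d+(J\omega)\times\omega-p\times\omega_e
-J\frac{d}{dt}(R_e^\top\omega_d)$
collects all remaining terms. It plays the role of $d$ in
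\eqref{eq:cost}, and its particular form will not be used.

The attitude error function $\Psi$ and error vector $e_R$ are defined by
\[
\Psi:=\tfrac12\tr[I-R_e]=\tfrac12\|R_e-I\|^2,\qquad
\hat e_R:=\tfrac12(R_e-R_e^\top).
\]
Both $R_e-I$ and $R_e$ differ from $\hat e_R$ by a symmetric matrix, so
\begin{equation}\label{eq:e}
e_R\cdot x=\langle R_e-I,\hat x\rangle=-\tfrac12\tr[R_e\hat x]
\qquad\text{for all }x\in\mathbb R^3 .
\end{equation}
In particular, $\dot\Psi=-\frac12\tr[R_e\hat\omega_e]=e_R\cdot\omega_e$.

\section{Robust Attitude Tracking on $SO(3)$}\label{sec:main}

\subsection{Candidate Storage Function}

The hypothesis of \cite{AH} is that $a,b,r,\gamma$ are positive and
\begin{equation}\label{eq:gain}
b\lambda<a^2\alpha,\qquad\text{where}\quad
\alpha:=\frac1r-\frac1{\gamma^2}>0 .
\end{equation}
With $c:=ab\alpha$, the storage function and the state penalty are
\begin{align}
V&:=\tfrac a2\,\omega_e\cdot p+b\,e_R\cdot p+2c\Psi,\label{eq:V}\\
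l&:=4a^2\alpha|\omega_e|^2+4b^2\alpha|e_R|^2-4bq,\qquad
q:=\tfrac12\,p\cdot(\tr[R_e]I-R_e)\,\omega_e .\label{eq:l}
\end{align}
We abbreviate $s:=a\omega_e+be_R$.

\begin{lem}\label{lem}
Assume \eqref{eq:gain}. Then $V$ is nonnegative with compact sublevel
sets,
\begin{equation}\label{eq:lpos}
l\ge4(a^2\alpha-b\lambda)|\omega_e|^2+4b^2\alpha|e_R|^2\ge0,
\end{equation}
and along every solution of \eqref{eq:sys}, for almost all $t$,
\begin{equation}\label{eq:Vdot}
\dot V+\tfrac14l=s\cdot(u+d_e)+\alpha|s|^2 .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:triple},
\[
q=-\tfrac12\tr[R_e\hat p\,\hat\omega_e]
=\langle R_e\hat p,\hat\omega_e\rangle .
\]
The Cauchy--Schwarz inequality gives
$q\le|p||\omega_e|\le\lambda|\omega_e|^2$, which proves \eqref{eq:lpos}.
Applied to \eqref{eq:e}, with $\rho:=\|R_e-I\|$, it gives
$|e_R\cdot p|\le\rho|p|$. Hence
\begin{equation}\label{eq:Vpos}
V\ge\frac a{2\lambda}|p|^2-b\rho|p|+c\rho^2 .
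\end{equation}
This quadratic form in $(|p|,\rho)$ is positive definite, because its
discriminant $b(b\lambda-2a^2\alpha)/\lambda$ is negative. The claims
about $V$ follow.

Put $w:=u+d_e$. By \eqref{eq:sys} and \eqref{eq:hat},
\begin{equation}\label{eq:key}
\frac{d}{dt}(R_e\hat p)
=R_e\hat\omega_e\hat p
+R_e(\hat p\,\hat\omega_e-\hat\omega_e\hat p+\hat w)
=R_e\hat p\,\hat\omega_e+R_e\hat w .
\end{equation}
Applying $-\frac12\tr$ and using \eqref{eq:e}, we get
$\frac{d}{dt}(e_R\cdot p)=q+e_R\cdot w$. The first term of $V$ has
derivative $a\omega_e\cdot\dot p=a\omega_e\cdot w$. Therefore
\[
\dot V=s\cdot w+bq+2ab\alpha\,e_R\cdot\omega_e ,
\]
and adding $l/4$ gives \eqref{eq:Vdot}.
\end{proof}

\subsection{$H_\infty$ Inverse Optimal Attitude Tracking}

\begin{thm}[{cf.\ \cite[Theorem~5]{AH}}]\label{thm}
Assume \eqref{eq:gain}. Equip the system \eqref{eq:sys} with the cost
\eqref{eq:cost}, where $V$ and $l$ are given by
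\eqref{eq:V}--\eqref{eq:l}. Fix any initial state in
$SO(3)\times\mathbb R^3$, and let $V_0$ be the value of $V$ there. Set
\[
u^*:=-\frac2r(a\omega_e+be_R),\qquad
d_e^*:=\frac2{\gamma^2}(a\omega_e+be_R).
\]
\begin{enumerate}
\item The functions $V$ and $l$ are nonnegative, and $u^*$ minimizes $J_a$
over all admissible control laws. The supremum defining $J_a(u^*)$ is
attained at $d_e^*$.
\item The minimum is $J_a(u^*)=4V_0$. If $u=u^*$ and the signal $d_e$ is
locally square integrable on $[0,\infty)$, for example bounded, then the
solution exists for all $t\ge0$ and
\begin{equation}\label{eq:L2}
\int_0^T\big[l+r|u^*|^2\big]dt\le4V_0+\gamma^2\int_0^T|d_e|^2dt,
\qquad 0\le T\le\infty .
\end{equation}
For zero initial error, $(R_e(0),\omega_e(0))=(I,0)$, the term $4V_0$
vanishes.
\end{enumerate}
\end{thm}

\begin{proof}
Nonnegativity was shown above. By \eqref{eq:Vdot} and the definition of
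$\alpha$,
\[
\dot C=\Big(r|u|^2+4s\cdot u+\frac4r|s|^2\Big)
-\Big(\gamma^2|d_e|^2-4s\cdot d_e+\frac4{\gamma^2}|s|^2\Big).
\]
Both brackets are squares, so every solution satisfies
\begin{equation}\label{eq:saddle}
C(t)=4V_0+r\int_0^t|u-u^*|^2d\tau-\gamma^2\int_0^t|d_e-d_e^*|^2d\tau .
\end{equation}
If $u=u^*$, then $C(t)\le4V_0$ for every disturbance, with equality for
$d_e=d_e^*$. Thus $J_a(u^*)=4V_0$, and $d_e^*$ attains the supremum. For
any admissible $u$, the smooth disturbance $d_e^*\in D$ gives
$C(t)\ge4V_0$, so $J_a(u)\ge4V_0$.

Finally, for $u=u^*$ the inequality $C(T)\le4V_0$ reads
\[
4V(T)+\int_0^T\big[l+r|u^*|^2\big]dt\le4V_0+\gamma^2\int_0^T|d_e|^2dt .
\]
On each bounded time interval this confines the state to a compact
sublevel set of $V$, so the solution exists for all time. Dropping
$4V(T)\ge0$ gives \eqref{eq:L2} for finite $T$, and monotone convergence
gives it for $T=\infty$.
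\end{proof}

\begin{rem}
The attenuation bound displayed in \cite{AH} is \eqref{eq:L2} with
$T=\infty$ and $V_0=0$. For general initial states the term $4V_0$ cannot
be omitted. Indeed, if $d_e=0$ and $\omega_e(0)\ne0$, then the left side is
positive by \eqref{eq:lpos}, while the disturbance has zero energy.
\end{rem}

\begin{rem}
The Cauchy--Schwarz step loses nothing in the gain condition. If $R_e=I$
and $J\omega_e=\lambda\omega_e$, then
$l=4(a^2\alpha-b\lambda)|\omega_e|^2$. Hence $l$ takes negative values
whenever $b\lambda>a^2\alpha$.
\end{rem}

\section{Conclusion}

The inverse optimality theorem of \cite{AH} has been derived, under its
original gain condition, from the product rule \eqref{eq:key}, two uses of
the Cauchy--Schwarz inequality, and a completion of squares. The argument
needs no equation for $\dot e_R$, no operator norm computation, no
auxiliary system and no stability theory. It applies equally to all
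initial states, including attitude errors of $180^\circ$.

\appendix
\section{Closed-Loop Stability}

Nothing in this appendix is needed for Theorem~\ref{thm}. It is included
to show that the stability conclusions of \cite{AH} remain available.
Consider \eqref{eq:sys} with $u+d_e=-ks$, where $k\ge\alpha$. The value
$k=2/r$ gives the optimal loop with $d_e=0$, the value $k=2\alpha$ gives
the optimal loop with $d_e=d_e^*$, and $k=\alpha$ gives the auxiliary
system of \cite[Theorem~4]{AH}.

\begin{prop}
Assume \eqref{eq:gain}, and let $u+d_e=-ks$ with a constant $k\ge\alpha$.
Then every solution is bounded, and the equilibrium
$(R_e,\omega_e)=(I,0)$ is stable and attracts almost every initial state.
The convergence is exponential whenever
\[
\psi:=\Psi(R_e(0))+\frac{\lambda}{2b\alpha}|\omega_e(0)|^2<2 .
\]
\end{prop}

The proof follows a familiar pattern \cite{CSM,LCE,TSB}, and its energy
estimate is the one in \cite{AH}. We quote one consequence of the stable
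manifold theorem for normally hyperbolic manifolds
\cite[Theorem~4.1]{HPS}. Let $M$ be a compact submanifold of equilibria of
a smooth vector field. Suppose that, at each point of $M$, the
linearization has exactly $\dim M$ eigenvalues on the imaginary axis
(counted with algebraic multiplicity) and at least one with positive real
part. Then the initial states whose solutions tend to $M$ form a set of
measure zero.

\begin{proof}
By \eqref{eq:Vdot}, $\dot V\le-l/4$. Together with \eqref{eq:Vpos}, this
gives boundedness and stability. By \eqref{eq:lpos} and LaSalle's
principle, every solution tends to $\{e_R=0,\ \omega_e=0\}$. Since $e_R=0$
means that $R_e$ is symmetric, this set has two components: the point
$(I,0)$ and the compact surface $M:=\{(2nn^\top-I,0):|n|=1\}$. Each
solution tends to one of them, as its limit set is connected.

Near a point of $M$, write $R_e=(2nn^\top-I)\exp\hat\eta$. Equations
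\eqref{eq:e} and \eqref{eq:triple} give $e_R=-nn^\top\eta+O(|\eta|^2)$.
The linearization is therefore
$J\ddot\eta+ka\dot\eta-kb\,nn^\top\eta=0$, and its eigenvalues are the
roots of
\[
\chi(\mu):=\det Q(\mu),\qquad Q(\mu):=\mu^2J+ka\mu I-kb\,nn^\top .
\]
In an orthonormal basis containing $n$, we read off
$\chi(\mu)=-k^3a^2b\,\mu^2+O(\mu^3)$. Thus zero is a double root, and there
is a positive root because $\chi(\mu)\to+\infty$ as $\mu\to+\infty$. There
is no other root on the imaginary axis, since
$\operatorname{Im}(\bar z^\top Q(i\nu)z)=ka\nu|z|^2$ for $\nu\in\mathbb R$
and $z\in\mathbb C^3$. By the quoted result, almost every solution tends
to $(I,0)$.

Lastly, the energy $\frac12\omega_e\cdot p+kb\Psi$ has derivative
$-ka|\omega_e|^2$, so $\Psi\le\psi$ at all times. If $\theta\in[0,\pi]$ is
the rotation angle of $R_e$, then $\Psi=1-\cos\theta$ and
$|e_R|=\sin\theta$. Hence $|e_R|^2=\Psi(2-\Psi)\ge(2-\psi)\Psi$. For
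$\psi<2$, \eqref{eq:lpos} now bounds $l$ below by a positive multiple of
$\Psi+|\omega_e|^2$. By \eqref{eq:Vpos} and $|e_R\cdot p|\le\rho|p|$, the
function $V$ lies between two positive multiples of the same quantity. So
$\dot V\le-\sigma V$ for some $\sigma>0$, and $\Psi+|\omega_e|^2$ decays
exponentially.
\end{proof}

\end{document}
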